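# The exact rate of unbiased data quantization for learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a node that quantizes a $d$-dimensional data sample so that a learning agent can form an unbiased estimate of an $h$-dimensional gradient. Hanna, Ezzeldin, Fragouli and Diggavi showed that $O(d\log h)$ bits suffice when the gradient is Lipschitz in the data. We determine the optimal expected message length, including its leading constant. For standard Gaussian data, 1-Lipschitz gradients, quantization variance $dD$ and $h\gg d\gg1$, it is $\frac12H_{1/D}$ nats per feature, where $H_s$ is the harmonic number. For $h=d$ it is the classical $\frac12\log(1+1/D)$. The optimal encoder uses neither the model nor the loss function. The converse, which comes from the sharp logarithmic Hardy–Littlewood–Sobolev inequality, allows the encoder to use both, and it extends to biased and interactive learning protocols. At high resolution, we show that for every Riemann integrable data density the price of unbiasedness is $\gamma/2$ nats per feature, where $\gamma$ is Euler's constant, up to $O(\log d)$ nats per sample.

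## I. Introduction

Consider a node that holds a sample $z\in\mathbb R^d$, and a learning agent that needs the gradient of the loss at that sample, a vector in $\mathbb R^h$ with $h\gg d$. Hanna et al. [1] proposed that the node quantize the sample and leave the gradient computation to the agent. The difficulty is that the gradient at a quantized sample is biased. Their scheme, $\mathtt{DaQuSGD}$, therefore quantizes finely and has the node compute and send a correction. If the gradient is Lipschitz in the data, this gives an unbiased gradient with $O(d\log h)$ bits.

Rate-distortion theory tells us exactly what it costs to describe the sample itself. In this paper we ask: *how much more does it cost to describe the sample so that a nonlinear function of it can be estimated without bias?*

For Gaussian data the answer has a closed form. Let $s=1/D$ be the ratio of the data variance to the allowed quantization variance. An unbiased estimate of the sample costs $\frac12\log(1+s)$ nats per feature. We show that an unbiased estimate of the worst Lipschitz gradient costs

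$$
\frac12H_s,\qquad\text{where}\qquad H_s=\sum_{k\ge1}\Big(\frac1k-\frac1{k+s}\Big)=\sum_{k\ge1}\frac1{k(1+Dk)} .
$$

For integer $s$, $H_s=1+\frac12+\dots+\frac1s$. The ratio of the two costs tends to $\pi^2/6$ as $s\to0$. Their difference increases to $\gamma/2$ nats, or $0.416$ bits, as $s\to\infty$.

The idea behind the scheme is to make the resolution of the quantizer random. If the noise level is exponentially distributed, the agent can remove the bias of every Lipschitz function. The resulting variance is exactly what linearizing the function would predict.

Our contributions are the following.

- We design $\mathtt{HarmQ}$, a quantizer that attains $\frac12H_s$ nats per feature. The node computes no gradient and does not need the model (Theorem 1).
- We prove a matching lower bound that holds as soon as $d$ and $h/d$ are large, even if the node knows the model and the loss (Theorem 2).
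- We show that biased or interactive protocols cannot reach the same learning performance at a lower rate (Theorem 3).
- We show that the high-resolution penalty $\gamma/2$ is the same for all Riemann integrable data densities (Theorem 4).

These results concern expected message length and average the variance over the data, whereas [1] uses fixed-length messages and arbitrary bounded data. For arbitrary bounded data we determine the optimal expected length to within $0.72$ nats per feature (Proposition 1).

**Related work:** Unbiased compression of an arbitrary vector in $\mathbb R^h$ is well studied [2]–[4], and exact one-bit results have appeared recently [5]. At constant relative variance it costs $\Theta(h)$ bits. Data quantization was used for generalized linear models in [6] and for general losses in [1]. Functional quantization [7] optimizes a quantizer for a given smooth function, without an unbiasedness constraint. To our knowledge, the exact rate for unbiased estimation of Lipschitz functions has not been considered.

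Removing bias by randomizing the accuracy is due to McLeish [8] and Rhee and Glynn [9]. Zukerman, Hamoud and Levy [10] applied it to gradient compression. Applied to the data, this multilevel method already removes the factor $\log h$ in expected length. Proposition 1 obtains $\frac12\log s+1$ nats per feature from it, which is twice our rate at $s=1$.

Our decoder is related to the identity $\mathbb E[(f-b^2f'')(z+\text{Laplace}(b))]=f(z)$, known from deconvolution [11] and used for privacy in [12]. Indeed, Laplace noise is Gaussian noise with an exponential variance. That estimator needs two derivatives. Ours uses the realized variance to smooth $f$ a second time, which makes one derivative enough. The noise is produced by channel simulation [13].

Our converses compare Fisher information with message length, in the spirit of [14], [15]. The new step is to obtain the exact constant, for all polynomial degrees at once, from the inequality of Carlen and Loss [16] and Beckner [17].

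**Notations:** Logarithms are natural unless a base is shown. The length $|M|$ of a binary string is measured in nats, that is, as $\log2$ times its number of bits. We write $G_d=\mathcal N(0,I_d)$, and $N$ denotes an independent sample from $G_d$. The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_F$ is Frobenius. $\operatorname{Ent}$ denotes entropy or differential entropy. We allow $h=\infty$, in which case $\mathbb R^h$ means $\ell^2$.

## II. Setup

Nodes hold independent samples from a distribution $P$ on $\mathbb R^d$. The agent wants to minimize $L(w)=\mathbb E\,\ell(w,Z)$ over models $w\in\mathcal W\subseteq\mathbb R^h$.

**Assumptions on the loss function.** As in [1], the gradient $\nabla_w\ell(w,z)$ is $C_w$-Lipschitz in $w$ and $C_z$-Lipschitz in $z$. For the current model we write $g(z)=\nabla_w\ell(w,z)$, and we rescale so that $C_z=1$. The Jacobian $\nabla g$ with respect to the data exists almost everywhere, and $\|\nabla g\|_F^2\le d$.

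**Quantization.** The node and the agent share a random variable $U$ that is independent of $Z$. We include any private randomness in $U$. The node sends $M=Q^e(Z,U)$ from a prefix-free code that may depend on $U$, and the agent outputs $\widehat g=Q^d(M,U)$. We require

$$
\mathbb E[\widehat g\mid Z]=g(Z),\qquad \mathbb E\|\widehat g-g(Z)\|^2\le dD. \tag{1}
$$

Both $Q^e$ and $Q^d$ may depend on $g$. We call the encoder *oblivious* if it does not.

**Communication cost.** Let $r(P,g,D)$ be the infimum of $\mathbb E|M|$ under (1). We study

$$
r_h(P,D)=\sup\big\{r(P,g,D):\ g:\mathbb R^d\to\mathbb R^h\text{ is 1-Lipschitz}\big\}.
$$

Throughout, $s=1/D$ and $\Lambda(x)=x+2\log(1+x)+4$. With shared randomness, a channel from $Z$ to $Y$ can be simulated exactly with expected length at most $\Lambda(I(Z;Y))$; see Appendix A.

## III. Preliminaries and motivation

### A. From quantization variance to convergence

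Suppose that $L$ is convex, that $\mathcal W$ is closed, convex and within distance $R_0$ of the initial model, and that the unquantized stochastic gradients have variance at most $\sigma^2$. Under (1), the quantized gradients are unbiased with variance at most $\sigma^2+dD$. By [18, Theorem 6.3], the average $\bar w$ of $n$ steps of projected SGD, with a suitable step size, satisfies

$$
\mathbb EL(\bar w)-\min_{\mathcal W}L\le R_0\sqrt{\frac{2(\sigma^2+dD)}n}+\frac{C_wR_0^2}{n}. \tag{2}
$$

Thus $D$ sets the constant in the convergence rate.

### B. A fixed resolution is not enough

*Example 1 (small models).* Let $Z\sim G_d$ and $g(z)=z$. Under (1), $\widehat g/(1+D)$ estimates $Z$ with mean squared error at most $d/(1+s)$. The Gaussian rate-distortion function then gives $\mathbb E|M|\ge\frac d2\log(1+s)$.

Conversely, every 1-Lipschitz $g:\mathbb R^d\to\mathbb R^d$ has total variance at most $d$, by the Poincaré inequality. The channel $g(Z)+\sqrt D\,N$ therefore has mutual information at most $\frac d2\log(1+s)$. Hence

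$$
\tfrac d2\log(1+s)\le r_d(G_d,D)\le\Lambda\big(\tfrac d2\log(1+s)\big).
$$

*Example 2 (large models).* When $h\gg d$, we would rather add the noise to the data and convey $Y=Z+\sqrt D\,N$. However, the mean of any square-integrable function of $Y$ is analytic in $z$. So even $g(z)=|z_1|$ has no estimator satisfying (1); see [19].

To see what is needed, let $Y=e^{-T/2}Z+\sqrt{1-e^{-T}}\,N$, where the noise level $T$ is random and known to the agent. For a normalized Hermite polynomial of degree $k$, the best unbiased estimator has variance $1/\mathbb Ee^{-kT}-1$. The mean squared gradient of this polynomial is $k$, so its natural variance budget is $Dk$. This suggests the constraints $\mathbb Ee^{-kT}\ge1/(1+Dk)$ for all $k$. The exponential law with mean $D$ meets all of them with equality.

## IV. Harmonic-rate data quantization ($\mathtt{HarmQ}$)

### A. Encoder and decoder

Define

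$$
X_t(y,N)=e^{-t/2}y+\sqrt{1-e^{-t}}\,N,\qquad A_tg(y)=\mathbb E\,g(X_t(y,N)),
$$

and let $\dot A_tg=\partial_tA_tg$. The operators $A_t$ form the Ornstein–Uhlenbeck semigroup.

> **Algorithm 1:** $\mathtt{HarmQ}(D)$
>
> **Shared randomness:** Draw $T$ from the exponential distribution with mean $D$.
>
> **Node:** By channel simulation with reference law $G_d$, convey a point $Y$ distributed as $X_T(z,N)$.
>
> **Learning agent:** Output $\widehat g=A_Tg(Y)-2D\,\dot A_Tg(Y)$.

The following theorem is proved in Appendix B.

**Theorem 1.** *The encoder of $\mathtt{HarmQ}$ is oblivious. For every $h$ and every 1-Lipschitz $g:\mathbb R^d\to\mathbb R^h$:*

*(i) $\mathbb E\,\widehat g=g(z)$ for every input $z\in\mathbb R^d$.*

*(ii) If $Z\sim G_d$, then $\mathbb E\|\widehat g-g(Z)\|^2=D\,\mathbb E\|\nabla g(Z)\|_F^2\le dD$.*

*(iii) If $\mathbb E\|Z\|^2\le d$, then $\mathbb E|M|\le\Lambda(\frac d2H_s)$.*

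**Corollary 1.** *For $P=G_d$, SGD with $\mathtt{HarmQ}$ satisfies (2). It uses at most $\Lambda(\frac d2H_s)$ nats per iteration in expectation, and the agent never broadcasts the model.*

The correction vector in $\mathtt{DaQuSGD}$, at the parameters of [1, Corollary 2], has norm close to $C_zB$, where $B$ bounds the data norm. With $B=\sqrt d$ this corresponds to $D=1$. Table I compares the guarantees at that point.

**Table I.** Bits per feature at $D=1$, for $h\gg d\gg1$.

| Method | Data | Length | Bits per feature | Node uses model |
|---|---|---|---|---|
| $\mathtt{DaQuSGD}$ [1] | any, $\lVert z\rVert\le\sqrt d$ | fixed | $\approx4\log_2h$ | yes |
| Multilevel (Proposition 1) | any, $\lVert z\rVert\le\sqrt d$ | expected | $1.443$ | no |
| $\mathtt{HarmQ}$ (Theorem 1) | Gaussian | expected | $0.721$ | no |
| Lower bound (Theorem 2) | Gaussian | expected | $0.721$ | allowed |

**Remark 1 (Latent Gaussian data).** Suppose that $Z=\Phi(V)$, where $V\sim G_k$ and $\Phi$ is known and 1-Lipschitz. The node can draw $V$ from its conditional law given $Z$ and apply $\mathtt{HarmQ}$ to $V$, and the agent decodes $g\circ\Phi$. The variance is at most $kD$ and the cost is at most $\Lambda(\frac k2H_s)$. By Caffarelli's contraction theorem [20], this covers every density $e^{-f}$ with $\nabla^2f\succeq I$, with $k=d$.

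### B. Computation at the learning agent

The decoder is a Gaussian integral, but it need not be computed exactly. For a fresh $N$, write $X_t=X_t(Y,N)$ and set

$$
\xi=\Big[g(X_t)-2D\,\nabla g(X_t)\,\partial_tX_t\Big]_{t=T}.
$$

Computing $\xi$ takes one gradient and one directional derivative of that gradient with respect to the data. The next lemma, also proved in Appendix B, shows that the expected number of such evaluations need not depend on $d$, $h$ or $D$.

**Lemma 1.** *Let $Z\sim G_d$ and $m\ge1$. The average of $\lceil m(\sqrt{T/D}+\sqrt{D/T})\rceil$ conditionally independent copies of $\xi$ is unbiased and has quantization variance at most $(1+3/m)\,dD$. The expected number of copies is at most $3m+1$.*

We make no efficiency claim for the encoder, which searches a random codebook.

## V. Optimality of the harmonic rate

A node that knows $g$ can use channels that look nothing like those of Example 2. The following inequality controls all channels. Its $k$-th term measures how much $Y$ reveals about the degree-$k$ monomials of $X$.

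**Lemma 2.** *Let $d\ge2$, let $X$ be uniform on the unit sphere $S^{d-1}$, and let $Y$ be jointly distributed with $X$. Then*

$$
\sum_{k\ge1}\frac1k\,\mathbb E\big\|\mathbb E[X^{\otimes k}\mid Y]\big\|^2\le\frac{2I(X;Y)+1}{d-1}.
$$

We apply the lemma to a gradient that stacks the tensor powers of $z/\|z\|$, with weights $1/(\sqrt k(1+Dk))$. Dimension reduction then brings $h$ down to a multiple of $d$. The lemma and the resulting theorem are proved in Appendix C.

**Theorem 2.** *(i) For all $d\ge2$ and $D>0$,*

$$
\Big(\frac d2-1\Big)H_s-\frac12\ \le\ r_\infty(G_d,D)\ \le\ \frac d2H_s+2\log\Big(1+\frac d2H_s\Big)+4 .
$$

*(ii) For all $D,\delta>0$ there is a constant $C$ such that $r_h(G_d,D)\ge\frac d2(H_s-\delta)$ whenever $d\ge C$ and $h\ge Cd$. Consequently,*

$$
\lim_{d\to\infty,\ h/d\to\infty}\frac{r_h(G_d,D)}d=\frac12H_{1/D}.
$$

Unbiasedness is only a means to convergence, and one might hope to do better by giving it up. To rule this out, consider the loss $\ell(w,z)=\frac12\|w-\varphi(z)\|^2$ on $\mathcal W=\mathbb R^h$, where $\varphi$ is 1-Lipschitz. Here $C_w=C_z=1$. The optimal model is $\mu_P=\mathbb E_P\varphi(Z)$, and the excess risk of $w$ is $\frac12\|w-\mu_P\|^2$. Put $\sigma_P^2=\mathbb E_P\|\varphi(Z)-\mu_P\|^2$. Let $\mathcal P_\nu$ be the set of distributions whose density with respect to $G_d$ lies in $[1-\nu,1+\nu]$.

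SGD with step size $1/j$ at step $j$ averages the estimates of $\varphi(Z_j)$. Without quantization it achieves $n\,\mathbb E\|\widehat w-\mu_P\|^2=\sigma_P^2$. By Theorem 1, with $\mathtt{HarmQ}$ it achieves

$$
n\,\mathbb E\|\widehat w-\mu_P\|^2\le\sigma_P^2+(1+\nu)\,dD\qquad\text{for all }P\in\mathcal P_\nu,
$$

at an expected cost of at most $(1+\nu)\Lambda(\frac d2H_s)$ per sample.

In a general *sequential protocol*, node $j$ sends a prefix-free message $M_j$ that depends on $Z_j$, $U$ and all earlier messages. The output $\widehat w$ is any function of $U$ and the messages. Appendix D proves that these protocols do no better.

**Theorem 3.** *For all $D,\delta>0$ there is a constant $C$ such that, for $d\ge C$ and $h\ge Cd$, some 1-Lipschitz $\varphi:\mathbb R^d\to\mathbb R^h$ has the following property. Let $\nu>0$. Suppose that a sequence of sequential protocols satisfies $\sum_{j\le n}\mathbb E_P|M_j|\le nR$ for all $P\in\mathcal P_\nu$, and*

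$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\nu}\Big(n\,\mathbb E_P\|\widehat w-\mu_P\|^2-\sigma_P^2\Big)\le dD .
$$

*Then $R\ge\frac d2(H_s-\delta)$.*

## VI. Other data distributions

Let $R_{\rm Sh}(P,D)=\operatorname{Ent}(P)-\frac d2\log(2\pi eD)$. For sources with finite differential entropy and finite second moment, this is the classical rate-distortion function up to $o(1)$ as $D\to0$ [21]. The next theorem, proved in Appendix E, shows that the excess over it is $\gamma/2$ per feature regardless of the source.

**Theorem 4.** *Let $P$ have a bounded, compactly supported, almost everywhere continuous density on $\mathbb R^d$. For all sufficiently small $D$,*

$$
-2\ \le\ r_\infty(P,D)-R_{\rm Sh}(P,D)-\frac{\gamma d}2\ \le\ 5\log d+10 .
$$

*The upper bound is achieved by an oblivious encoder. The lower bound holds for every $D>0$ and every $P$ with finite differential entropy and finite second moment.*

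Finally, we return to arbitrary bounded data, as in [1]. The upper bound below is the estimator of [8], [9] applied to successive ball coverings. The proof is in Appendix F.

**Proposition 1.** *Fix $D\le1$. Require unbiasedness, variance at most $dD$ and expected length at most $R$ at every $z$ with $\|z\|\le\sqrt d$. As $d\to\infty$, the infimum of the values $R$ that suffice for every 1-Lipschitz $g:\mathbb R^d\to\ell^2$ satisfies*

$$
\tfrac12H_s-o(1)\le R/d\le\tfrac12\log s+1+o(1).
$$

Since $H_s>\log s+\gamma$, the two constants differ by less than $1-\gamma/2<0.72$. We do not know the exact constant for this pointwise problem.

## Appendix A: Standard results

**Channel simulation** [13, Section II]. Let $Q_z\ll Q$ be probability measures. From shared randomness containing an i.i.d. sequence $Y_1,Y_2,\ldots\sim Q$, one can select an index $K$, depending on $z$, such that $Y_K\sim Q_z$ and

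$$
\mathbb E\log K\le\mathrm{KL}(Q_z\Vert Q)+e^{-1}+\log2 .
$$

The Elias delta code for $K$ has length at most $\log K+2\log(1+\log_2K)+\log2$. By Jensen's inequality, the expected length is at most $\Lambda(\mathrm{KL}(Q_z\Vert Q))$. Since $\Lambda$ is concave, further averaging may be done inside $\Lambda$.

**Message length.** For a prefix-free message and $U$ independent of $Z$,

$$
\mathbb E|M|\ge\operatorname{Ent}(M\mid U)\ge I(Z;M,U). \tag{3}
$$

**Logarithmic Hardy–Littlewood–Sobolev inequality** [16], [17]. Let $m\ge1$, let $\sigma$ be the uniform law on $S^m$, and let $\mu$ be a probability measure on $S^m$. Then

$$
m\iint\log\frac1{\|x-x'\|}\,d\mu\,d\mu\le m\iint\log\frac1{\|x-x'\|}\,d\sigma\,d\sigma+\mathrm{KL}(\mu\Vert\sigma).
$$

Let $\Psi$ be the digamma function. Its duplication formula gives

$$
\Psi(m)-\Psi(\tfrac m2)=\log2+\tfrac12\big(\Psi(\tfrac{m+1}2)-\Psi(\tfrac m2)\big)\le\log2+\tfrac1m. \tag{4}
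$$

Under $\sigma\otimes\sigma$, the variable $\|x-x'\|^2/4=(1-\langle x,x'\rangle)/2$ has law $\mathrm{Beta}(\frac m2,\frac m2)$. Its logarithm has mean $\Psi(\frac m2)-\Psi(m)$. Therefore

$$
\iint-\log(1-\langle x,x'\rangle)\,d\mu\,d\mu\le\frac{2\,\mathrm{KL}(\mu\Vert\sigma)+1}m. \tag{5}
$$

In its Euclidean form, the inequality says that for i.i.d. $Z,Z'\in\mathbb R^d$ with finite differential entropy and $\mathbb E\log(1+\|Z\|^2)<\infty$,

$$
\operatorname{Ent}(Z)\le d\,\mathbb E\log\|Z-Z'\|+\frac d2\log\pi+\log\frac{\Gamma(d/2)}{\Gamma(d)}+\frac d2\big(\Psi(d)-\Psi(\tfrac d2)\big).
$$

Stirling's bounds give $\log\frac{\Gamma(d/2)}{\Gamma(d)}\le\frac d2\log\frac e{2d}+\frac12\log2+\frac1{6d}$. Together with (4), this yields

$$
\operatorname{Ent}(Z)\le\frac d2\,\mathbb E\log\frac{\pi e\|Z-Z'\|^2}d+\frac32. \tag{6}
$$

**Dimension reduction and extension.** For a finite set $\mathcal V$ in a Euclidean space and $\eta\in(0,\frac12)$, some linear map into dimension $O(\eta^{-2}\log|\mathcal V|)$ multiplies every distance in $\mathcal V$ by a factor in $[1-\eta,1]$ [22]. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant [23].

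**Covering** [24]. For $d\ge9$ and $\rho>1$, a ball of radius $\rho$ in $\mathbb R^d$ can be covered by $O(d^{5/2}\rho^d)$ unit balls.

## Appendix B: Proofs of Theorem 1 and Lemma 1

Parts (i) and (ii) use only the following three properties, with $Q=G_d$.

(a) $A_t$ is a Markov semigroup with stationary law $Q$, and $A_tg(y)\to g(y)$ as $t\downarrow0$.

(b) $A_tg(y)$ is continuously differentiable in $t>0$, and $\|\dot A_tg(y)\|\le\frac12(\|y\|+\sqrt{d/t})$.

(c) There is an orthogonal decomposition $g=\sum_\lambda g_\lambda$ in $L^2(Q)$ with $A_tg_\lambda=e^{-\lambda t/2}g_\lambda$ and $\sum_\lambda\lambda\,\mathbb E_Q\|g_\lambda\|^2=\mathbb E_Q\|\nabla g\|_F^2$.

Property (a) is standard, and (c) is the Hermite expansion. For (b), smoothness follows from that of the Gaussian kernel. Since $X_t(y,N)$ has a density, $g$ is almost surely differentiable at this point. Dominated convergence gives $\dot A_tg(y)=\mathbb E[\nabla g(X_t)\partial_tX_t]$, where

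$$
\partial_tX_t=-\frac{e^{-t/2}}2\,y+\frac{e^{-t}}{2\sqrt{1-e^{-t}}}\,N. \tag{7}
$$

The bound in (b) follows from $e^t-1\ge t$.

**1) Unbiasedness.** Fix $z$ and let $F(t)=A_{2t}g(z)$. Differentiating $A_{t+u}g=A_tA_ug$ in $u$ at $u=t$, which (b) justifies, gives $F'(t)=2A_t\dot A_tg(z)$. Hence $\mathbb E[\widehat g\mid T=t]=F(t)-DF'(t)$. By (b), $\widehat g$ is integrable, and so

$$
\mathbb E\,\widehat g=\int_0^\infty\frac{e^{-t/D}}D\big(F(t)-DF'(t)\big)\,dt=\Big[-e^{-t/D}F(t)\Big]_0^\infty=g(z).
$$

**2) Variance.** If $Z\sim Q$, then $Y\sim Q$ and $Y$ is independent of $T$. By (c), $\widehat g=\sum_\lambda(1+D\lambda)e^{-\lambda T/2}g_\lambda(Y)$. Since $\mathbb Ee^{-\lambda T}=1/(1+D\lambda)$,

$$
\mathbb E\|\widehat g\|^2=\sum_\lambda(1+D\lambda)\,\mathbb E_Q\|g_\lambda\|^2=\mathbb E\|g(Z)\|^2+D\,\mathbb E\|\nabla g(Z)\|_F^2 .
$$

By unbiasedness, the quantization variance is $\mathbb E\|\widehat g\|^2-\mathbb E\|g(Z)\|^2$. This proves (ii).

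**3) Length.** The divergence of the law of $X_t(z,N)$ from $G_d$ is

$$
-\frac d2\log(1-e^{-t})+\frac{e^{-t}}2(\|z\|^2-d).
$$

If $\mathbb E\|Z\|^2\le d$, its mean is at most $\frac d2\sum_{k\ge1}\mathbb Ee^{-kT}/k=\frac d2H_s$. Channel simulation gives (iii). ∎

*Proof of Lemma 1.* We have $\mathbb E[\xi\mid Z,Y,T]=\widehat g$, so the average is unbiased. Given $T=t$, the vectors $Y$ and $N$ are independent standard Gaussians. By (7), $\mathbb E\|\partial_tX_t\|^2=d/(4(e^t-1))\le d/(4t)$. Put $f(t)=\sqrt{t/D}+\sqrt{D/t}$. Then

$$
\big(\mathbb E[\|\xi-g(e^{-t/2}Y)\|^2\mid T=t]\big)^{1/2}\le\sqrt{dt}+D\sqrt{d/t}=\sqrt{dD}\,f(t).
$$

Averaging $\lceil mf(T)\rceil$ copies thus adds at most $dD\,\mathbb Ef(T)/m$ to the variance. Both claims follow from $\mathbb Ef(T)=\Gamma(\frac32)+\Gamma(\frac12)<3$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put $q=\langle X,X'\rangle$. Then $\mathbb Eq^k=\mathbb E\|\mathbb E[X^{\otimes k}\mid Y]\|^2\ge0$. For $0<\rho<1$, convexity gives $-\log(1-\rho q)\le-\rho\log(1-q)$. Apply (5) to the conditional law of $X$ and average over $Y$ to get

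$$
\sum_{k\ge1}\frac{\rho^k}k\,\mathbb Eq^k\le\rho\,\mathbb E[-\log(1-q)]\le\frac{2I(X;Y)+1}{d-1}.
$$

Now let $\rho\uparrow1$. ∎

We next replace tensor powers by low-dimensional maps. The combination of dimension reduction and extension goes back to [22].

**Lemma 3.** *For $k\ge1$ and $\varepsilon\in[0,\frac12]$, there is a $(1+\varepsilon)\sqrt k$-Lipschitz map $u_k:S^{d-1}\to S^{m-1}$ such that*

$$
\langle u_k(x),u_k(x')\rangle\le\langle x,x'\rangle^k+\varepsilon\qquad\text{for all }x,x'.
$$

*Here $m=d^k$ if $\varepsilon=0$, and $m=O(d\varepsilon^{-2}\log(k/\varepsilon))$ otherwise.*

*Proof.* We have $\|x^{\otimes k}-x'^{\otimes k}\|^2=2(1-\langle x,x'\rangle^k)\le k\|x-x'\|^2$. This settles the case $\varepsilon=0$.

Otherwise put $\eta=\varepsilon/20$, and take an $(\eta/\sqrt k)$-net of the sphere with at most $(3\sqrt k/\eta)^d$ points. Apply dimension reduction to the tensor powers of the net points together with the origin. This gives a $\sqrt k$-Lipschitz map on the net, which we extend to a $\sqrt k$-Lipschitz map $f$ on the sphere.

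Let $\bar x$ be the net point nearest to $x$. Then $\|f(x)-f(\bar x)\|\le\eta$, so $1-2\eta\le\|f(x)\|\le1+\eta$. Hence $u_k=f/\|f\|$ is $\sqrt k/(1-2\eta)$-Lipschitz, and $\|u_k(x)-f(\bar x)\|\le3\eta$. It follows that

$$
\|u_k(x)-u_k(x')\|\ge\|\bar x^{\otimes k}-\bar x'^{\otimes k}\|-8\eta\ge\|x^{\otimes k}-x'^{\otimes k}\|-10\eta .
$$

All these distances are at most 2. Squared distances therefore decrease by at most $40\eta$, and inner products increase by at most $20\eta=\varepsilon$. ∎

**The hard gradient.** Fix $K\ge1$ and $\varepsilon\in[0,\frac12]$. With all sums over $1\le k\le K$, set

$$
b_k=\frac1{1+Dk},\quad \bar H=\sum\frac{b_k}k,\quad c=\frac1{(1+\varepsilon)\sqrt{\sum b_k^2}},\quad\beta=\frac1{d-1}+\varepsilon K .
$$

Writing $x=z/\|z\|$, define

$$
\varphi(z)=c\,\|z\|\Big(\frac{b_k\,u_k(x)}{\sqrt k}\Big)_{k\le K},\qquad\psi(z)=\Big(\frac{u_k(x)}{\sqrt k}\Big)_{k\le K},
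$$

with $\varphi(0)=\psi(0)=0$. For $z=ax$ and $z'=a'x'$ with $a,a'\ge0$,

$$
\|au_k(x)-a'u_k(x')\|^2=(a-a')^2+aa'\|u_k(x)-u_k(x')\|^2\le(1+\varepsilon)^2k\|z-z'\|^2 .
$$

Thus $\varphi$ is 1-Lipschitz.

Let $Z\sim G_d$ and $\rho=\mathbb E\|Z\|$. The Poincaré inequality gives $\rho^2\ge d-1$. The direction $X=Z/\|Z\|$ is uniform and independent of $\|Z\|$. Using $b_k^2/k+Db_k^2=b_k/k$, we obtain

$$
\mathbb E\langle\varphi(Z),\psi(Z)\rangle=c\rho\bar H,\qquad\mathbb E\|\varphi(Z)\|^2+dD\le(1+\varepsilon)^2c^2d\,\bar H. \tag{8}
$$

For any $Y$, let $X'$ be a conditionally independent copy of $X$ given $Y$. Lemmas 2 and 3 give

$$
\mathbb E\|\mathbb E[\psi(Z)\mid Y]\|^2=\sum\frac{\mathbb E\langle u_k(X),u_k(X')\rangle}k\le\frac{2I(Z;Y)}{d-1}+\beta. \tag{9}
$$

*Proof of Theorem 2.* The upper bounds follow from Theorem 1. For the lower bounds, take any quantizer satisfying (1) for $g=\varphi$, and let $Y=(M,U)$. The estimate $\widehat g$ is unbiased and is a function of $Y$. Therefore

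$$
c\rho\bar H=\mathbb E\langle\widehat g,\psi(Z)\rangle=\mathbb E\langle\widehat g,\mathbb E[\psi(Z)\mid Y]\rangle .
$$

Also $\mathbb E\|\widehat g\|^2\le\mathbb E\|\varphi(Z)\|^2+dD$. The Cauchy–Schwarz inequality, with (3), (8) and (9), gives

$$
\frac{2\,\mathbb E|M|}{d-1}+\beta\ge\frac{\rho^2}d\cdot\frac{\bar H}{(1+\varepsilon)^2}. \tag{10}
$$

For (i), take $\varepsilon=0$. Then $\mathbb E|M|\ge\frac{(d-1)^2}{2d}\bar H-\frac12$, and $\bar H\uparrow H_s$ as $K\to\infty$.

For (ii), choose $K$ with $\bar H\ge H_s-\delta/2$, then $\varepsilon>0$ small, and then $d$ large. Inequality (10) gives $\mathbb E|M|\ge\frac d2(H_s-\delta)$. By Lemma 3, $\varphi$ has at most $Cd$ coordinates, where $C$ depends only on $D$ and $\delta$. For larger $h$, pad $\varphi$ with zeros. ∎

## Appendix D: Proof of Theorem 3

We use $\varphi$ and $\psi$ from Appendix C, with parameters such that $\beta\le\bar H$, and follow the van Trees method [25].

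**1) A family of distributions.** Let $\bar\psi=\psi-\mathbb E_{G_d}\psi$, which is bounded. Fix $0<\tau<\min\{\nu,1\}$. For $\theta$ in a small ball we have $|\langle\theta,\bar\psi\rangle|\le\tau$, so $P_\theta=(1+\langle\theta,\bar\psi\rangle)G_d$ belongs to $\mathcal P_\nu$. Write $\mathbb E_\theta$ for expectation under $P_\theta$.

The mean $\mu(\theta)=\mathbb E_\theta\varphi$ is affine in $\theta$, with divergence $\mathbb E_0\langle\varphi,\bar\psi\rangle$. Applying (9) with constant $Y$ gives

$$
\langle\mathbb E_0\varphi,\mathbb E_0\psi\rangle=c\rho\sum\frac{b_k}k\|\mathbb E_0u_k(X)\|^2\le c\rho\beta .
$$

By (8), it follows that $\operatorname{div}\mu\ge c\rho(\bar H-\beta)$.

**2) Fisher information of the transcript.** Let $\mathcal T_j=(U,M_1,\dots,M_j)$ and $v_j=\mathbb E_0[\bar\psi(Z_j)\mid\mathcal T_j]$. The sample $Z_j$ is independent of $\mathcal T_{j-1}$. Hence, given $\mathcal T_{j-1}$, the law of $M_j$ under $\theta$ has density $1+\langle\theta,v_j\rangle\ge1-\tau$ with respect to its law under $0$. The likelihood ratio of the transcript is $\mathcal L_\theta=\prod_j(1+\langle\theta,v_j\rangle)$. Its score is

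$$
S_\theta=\sum_{j\le n}\frac{v_j}{1+\langle\theta,v_j\rangle},
$$

and the summands are martingale differences under $\theta$.

Apply (3) and (9) conditionally on $\mathcal T_{j-1}$, noting that centering $\psi$ only decreases the left side of (9). The conditional second moment of the $j$-th summand is then at most

$$
\frac1{1-\tau}\Big(\frac{2\,\mathbb E_0[|M_j|\mid\mathcal T_{j-1}]}{d-1}+\beta\Big)\le\frac1{(1-\tau)^2}\Big(\frac{2\,\mathbb E_\theta[|M_j|\mid\mathcal T_{j-1}]}{d-1}+\beta\Big).
$$

Summing over $j$,

$$
\mathbb E_\theta\|S_\theta\|^2\le\frac n{(1-\tau)^2}\Big(\frac{2R}{d-1}+\beta\Big).
$$

**3) Conclusion.** Draw $\theta$ from a smooth density $p$ that is compactly supported in the ball and has finite Fisher information $J=\int\|\nabla p\|^2/p$. Integration by parts gives

$$
\mathbb E\langle\widehat w-\mu(\theta),\nabla_\theta\log(p(\theta)\mathcal L_\theta)\rangle=\operatorname{div}\mu .
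$$

Since $\mathbb E_\theta S_\theta=0$, the Cauchy–Schwarz inequality yields

$$
c^2\rho^2(\bar H-\beta)^2\le\mathbb E\|\widehat w-\mu(\theta)\|^2\,\big(J+\mathbb E\|S_\theta\|^2\big).
$$

By hypothesis, $\limsup_nn\,\mathbb E\|\widehat w-\mu(\theta)\|^2\le(1+\tau)\mathbb E_0\|\varphi\|^2+dD$. Let $n\to\infty$, then $\tau\to0$, and use (8). We get

$$
\frac{2R}{d-1}+\beta\ge\Big(1-\frac1d\Big)\frac{\bar H-2\beta}{(1+\varepsilon)^2}.
$$

Choosing $K$, $\varepsilon$ and $d$ in the same order as for Theorem 2(ii) completes the proof. ∎

## Appendix E: Proof of Theorem 4

**1) Lower bound.** We replace the degree $k$ by a continuous parameter $\kappa$. Let $u_\kappa(z)$ be the function $\omega\mapsto e^{i\sqrt{\kappa/d}\,\langle\omega,z\rangle}$ in $L^2(G_d;\mathbb C)$, viewed as a real Hilbert space. Then

$$
\langle u_\kappa(z),u_\kappa(z')\rangle=e^{-\kappa\|z-z'\|^2/(2d)},
$$

so $u_\kappa$ has unit norm and is $\sqrt{\kappa/d}$-Lipschitz.

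Fix $0<\kappa_0<\kappa_1$, and put $b_\kappa=1/(1+D\kappa)$ and $c^2=d/\int_{\kappa_0}^\infty b_\kappa^2\,d\kappa$. In the separable Hilbert space of families indexed by $\kappa\ge\kappa_0$, with measure $d\kappa/\kappa$, define

$$
\varphi(z)=(c\,b_\kappa u_\kappa(z))_\kappa,\qquad\psi(z)=(\mathbf 1_{\kappa\le\kappa_1}u_\kappa(z))_\kappa .
$$

The map $\varphi$ is 1-Lipschitz, and $\|\varphi(z)\|^2+dD=c^2\bar H$, where

$$
\bar H=\int_{\kappa_0}^\infty b_\kappa\frac{d\kappa}\kappa=\log\Big(1+\frac1{D\kappa_0}\Big).
$$

Take a quantizer of finite expected length that satisfies (1) for $g=\varphi$. Let $Y=(M,U)$, let $Z'$ be a conditionally independent copy of $Z$ given $Y$, and put $W=\|Z-Z'\|^2/(2d)$. As in Appendix C, the Cauchy–Schwarz inequality gives

$$
\Big(c\int_{\kappa_0}^{\kappa_1}b_\kappa\frac{d\kappa}\kappa\Big)^2\le c^2\bar H\ \mathbb E\int_{\kappa_0}^{\kappa_1}e^{-\kappa W}\frac{d\kappa}\kappa .
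$$

Let $\kappa_1\to\infty$ and use

$$
\int_x^\infty\frac{e^{-u}}u\,du=-\gamma-\log x+\int_0^x\frac{1-e^{-u}}u\,du\le-\gamma-\log x+x .
$$

This gives $\bar H\le-\gamma-\log\kappa_0-\mathbb E\log W+\kappa_0\mathbb EW$. Since $\bar H\ge-\log(D\kappa_0)$ and $\mathbb EW\le\mathbb E\|Z\|^2/d$,

$$
\mathbb E\log W\le\log D-\gamma+\kappa_0\,\mathbb E\|Z\|^2/d .
$$

Choose $\kappa_0=1/\mathbb E\|Z\|^2$, and apply (6) to the conditional law of $Z$ given $Y$. We obtain

$$
\operatorname{Ent}(Z\mid Y)\le\frac d2\log(2\pi eD)-\frac{\gamma d}2+2 .
$$

The lower bound now follows from (3).

**2) The quantizer.** Let $p$ be the density of $P$. Partition $\mathbb R^d$ into cubes of side $a=d\sqrt D$, and let $\alpha=\sum_{\mathcal C}a^d\sup_{\mathcal C}p$ be the upper Darboux sum. Then $\alpha\ge1$, and $\alpha\to1$ as $D\to0$. Put $D'=D/\alpha$.

The node first sends the index of the cube containing $Z$. The cube averages of $p$ converge to $p$ boundedly and almost everywhere on a fixed compact set. A Shannon code for the index therefore has expected length at most

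$$
\operatorname{Ent}(P)-d\log a+\log2+o(1). \tag{11}
$$

Identify that cube with $[0,a]^d$. Let $\operatorname{fold}$ apply to each coordinate the even $2a$-periodic function that equals the identity on $[0,a]$. Run Algorithm 1 with parameter $D'$, with $X_t(y,N)=\operatorname{fold}(y+\sqrt t\,N)$, and with the uniform law $Q$ on the cube as reference.

The semigroup is now that of reflected Brownian motion, so property (a) of Appendix B holds. Property (b) holds because $g\circ\operatorname{fold}$ is 1-Lipschitz. Property (c) is the cosine expansion, with $\lambda=\pi^2\|k\|^2/a^2$ for $k\in\mathbb Z_{\ge0}^d$. Hence the estimate is unbiased at every point, and its variance averaged uniformly over a cube is at most $dD'$. Under $P$, the variance is at most $\alpha dD'=dD$.

**3) Its length.** First let $Z$ be uniform on the cube. The mean divergence of the channel from $Q$ is $d(\log a-\operatorname{Ent}(Y_1\mid Z_1,T))$. Put $F=\lfloor(Z_1+\sqrt TN_1)/a\rfloor$. Given $(Z_1,T,F)$, the coordinate $Y_1$ is an isometric image of $\sqrt TN_1$. Since $\mathbb E\log T=\log D'-\gamma$,

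$$
\operatorname{Ent}(Y_1\mid Z_1,T)\ge\operatorname{Ent}(\sqrt TN_1\mid Z_1,T,F)\ge\tfrac12\log(2\pi eD')-\tfrac\gamma2-\operatorname{Ent}(F).
$$

Uniformity of $Z_1$ gives $\mathbb E|F|=\mathbb E|\sqrt TN_1|/a\le1/d$. Comparing the law of $F$ with the law on $\mathbb Z$ proportional to $(2d)^{-|j|}$ gives $d\operatorname{Ent}(F)\le2+\log(2d)$. So the mean divergence is at most

$$
I_0=d\log a-\frac d2\log(2\pi eD')+\frac{\gamma d}2+2+\log(2d).
$$

Divergences are nonnegative, so under $P$ the mean is at most $\alpha I_0$. As $D\to0$, $I_0$ converges, because $a^2/D'\to d^2$. Its limit is less than $d\log d-d+2+\log(2d)$, which is less than $3d^2-1$. The second part of the message thus costs at most $I_0+2\log(3d^2)+4+o(1)$. Adding (11), the total is at most

$$
R_{\rm Sh}(P,D)+\frac{\gamma d}2+5\log d+6+2\log6+o(1),
$$

and $6+2\log6<10$. ∎

## Appendix F: Proof of Proposition 1

For the lower bound, let $Z$ be uniform on the sphere of radius $\sqrt d$. The derivation of (10) applies unchanged, with $\rho=\sqrt d$. It gives $R\ge\frac{d-1}2H_s-\frac12$.

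For the upper bound, put $\eta=d^{-1/2}$, $\delta_j=\sqrt d\,e^{-j\eta}$ and $\delta=e^{-\eta}\sqrt{dD}$. Starting from $z_0=0$, the covering bound gives points $z_j$ with $\|z-z_j\|\le\delta_j$. Each $z_j$ is described, given $z_{j-1}$, by $d\eta+O(\log d)$ nats.

Draw a shared integer $J$ with $\Pr(J\ge j)=p_j=\min\{1,\delta_j/\delta\}$. The node sends $z_1,\dots,z_J$, and the agent outputs

$$
\widehat g=g(0)+\sum_{j=1}^J\frac{g(z_j)-g(z_{j-1})}{p_j}.
$$

This is unbiased by telescoping. For $i\le j$, the random weights $\mathbf 1_{J\ge i}/p_i$ and $\mathbf 1_{J\ge j}/p_j$ have covariance $1/p_i-1$. Summation by parts shows that the variance is

$$
\sum_{j\ge1}\Big(\frac1{p_j}-\frac1{p_{j-1}}\Big)\|g(z)-g(z_{j-1})\|^2\le e^{2\eta}\delta^2\sum_{j\ge1}p_j^2\Big(\frac1{p_j}-\frac1{p_{j-1}}\Big)\le dD\int_1^\infty\frac{dx}{x^2}=dD .
$$

Finally, $\mathbb EJ=\sum_{j\ge1}p_j\le\eta^{-1}(\log(\sqrt d/\delta)+1)$. The expected length is therefore at most $(d+O(\sqrt d\log d))(\frac12\log s+1+\eta)$. ∎
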